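\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algori}{Algorithm}

\newcommand{\QQ}{\mathbb Q}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\FF}{\mathbb F}
\newcommand{\OO}{\mathcal O}
\newcommand{\MM}{\mathcal M}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Mah}{\mathrm M}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rem}{rem}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\disc}{disc}

\title{The Bit Complexity of the Smith Form with Multipliers\\
of a Matrix Polynomial over the Rationals}
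\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm that computes the Smith form $D$ of a
regular $n\times n$ matrix polynomial $A$ over $\QQ$, together with
unimodular matrices $V$ and $E$ such that $AV=ED$. If $A$ has degree $d$ and
$\tau$-bit integer coefficients, it takes $\Ot(n^4d^2\tau)$ bit operations.
Up to logarithmic factors, the sum of the heights of the columns of $V$ is
optimal in the worst case among all multipliers. In the same sense, the
running time is optimal for multipliers of the usual triangular shape, since
it is the time needed to write them down. The algorithm builds local Smith
forms and combines them, without factoring $\det A$ into irreducibles.
\end{abstract}

\noindent\textbf{Key words.} Matrix polynomial, Smith form, unimodular
multiplier, bit complexity, height.

\noindent\textbf{AMS subject classifications.} 68W30, 15A21, 11C20, 11G50.

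\section{Introduction}

The Smith form reduces a regular matrix polynomial $A(\lambda)$ to a list of
scalar polynomials. It is the diagonal matrix in a factorization
\begin{equation}\label{eq:smith}
  A(\lambda)V(\lambda)=E(\lambda)D(\lambda),
\end{equation}
where $V$ and $E$ have constant nonzero determinants and the diagonal entries
of $D$ are monic, each dividing the next. Many applications need the
multipliers as well as $D$. They decouple the differential system
$A(d/dt)x=f$, and the columns of $V$ contain the Jordan chains of $A$. Over
$\QQ$ their coefficients can be far longer than those of $A$, so a count of
field operations says little about the cost of finding them. We count bit
operations, for an $n\times n$ matrix of degree $d$ with integer coefficients
bounded by $2^\tau$. The notation $\Ot$ omits powers of $\log(2nd\tau)$.

Exact algorithms over $\QQ[\lambda]$ have a long history. After the work of
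Kannan \cite{Kan85}, a polynomial bound for computing $D$ was proved by
Kaltofen, Krishnamoorthy and Saunders \cite{KKS87}. They also obtained
multipliers, from the Hermite form of $A$ after a random constant change of
basis \cite{KKS90}. Villard \cite{Vil95} found such a change of basis
deterministically, and so computed multipliers in deterministic polynomial
time. His analysis uses the reduction of Hermite forms to large constant
matrices of Labhalla, Lombardi and Marlin \cite{LLM96}. Storjohann and Labahn
\cite{SL97} used a non-unimodular triangularization to find $D$ in Las Vegas
time $\Ot(n^3d(d+n^2\tau))$. Giesbrecht and Storjohann \cite{GS02} gave Las
Vegas algorithms for the Frobenius form of an integer matrix, which
corresponds to the case of a monic pencil.

Wilkening and Yu \cite{WY11} took a different route to \eqref{eq:smith}. They
compute a local Smith form at each irreducible factor of $\det A$, merge the
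results by B\'ezout's identity, and then make the merged multiplier
unimodular. Their algorithm is deterministic and does well in experiments over
$\QQ$, which they attribute partly to smaller intermediate numbers. They give
no bound on these numbers or on the running time.

Faster methods are known in neighbouring settings. Let $\omega$ be the exponent
of matrix multiplication. Storjohann \cite{Sto03} finds $D$ in an expected
$\Ot(n^\omega d)$ field operations, and Birmpilis, Labahn and Storjohann
\cite{BLS23} have an analogous result, with multipliers, for matrices over
$\ZZ$. Over $\QQ[\lambda]$, however, the triangular multipliers that arise from
Hermite forms have coefficients of about $n^2d\tau$ bits. Even if such
multipliers are found in $\Ot(n^\omega d)$ operations modulo each prime,
Chinese remaindering leads to the bound $\Ot(n^{\omega+2}d^2\tau)$. We know of
no better bound for \eqref{eq:smith} in general, with or without randomization.

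In Section~\ref{sec:alg} we give a local construction that computes $D$, $V$
and $E$ deterministically in $\Ot(n^4d^2\tau)$ bit operations
(Theorem~\ref{thm:main}). The $j$th column from the right in each multiplier
has coefficients of $\Ot(n^2d\tau/j)$ bits. Because of this decay, the inverses
of $V$ and $E$ also have coefficients of only $\Ot(n^2d\tau)$ bits.
Section~\ref{sec:lower} contains matching lower bounds: on the coefficient
lengths for all multipliers, and on the running time for triangular ones.
Appendix~\ref{app} proves an estimate for repeated roots.

The construction rests on a trade-off. Roots of $\det A$ of multiplicity about
$k$ can all be handled with $2k$ linear combinations of the columns of
$A^{-1}$. Such roots are few and of small height, so a fraction-free
elimination on these columns needs numbers of only $\Ot(n^2d\tau/k)$ bits.
The two factors of $k$ cancel.

\section{Preliminaries}

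This section fixes notation, lists the published results that we use, and
proves the estimates for repeated factors of the determinant.

\subsection{Smith Forms and Heights}

Throughout, $A$ is an $n\times n$ matrix over $\ZZ[\lambda]$ of degree at most
$d$, with coefficients of absolute value at most $2^\tau$, where $d$ and $\tau$
are positive integers. It is \emph{regular}: $\Delta=\det A\ne0$. We may assume
that $\Delta$ is not constant, as otherwise $V=D=I$ and $E=A$ will do. We
number columns from the right:
\[
  D=\diag[s_n,\dots,s_1],\qquad V=[v_n,\dots,v_1],\qquad E=[w_n,\dots,w_1].
\]
Thus $s_{j+1}\mid s_j$, and hence $s_j^{\,j}\mid\Delta$. A \emph{multiplier} is
a unimodular $V$ over $\QQ[\lambda]$ that satisfies \eqref{eq:smith} for some
polynomial matrix $E$. Taking determinants shows that $E$ is then unimodular.

\begin{definition}
A multiplier $V$ is \emph{triangular} if $\deg v_j<\max(1,\deg s_j)$ for all
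$j$ and $\Xi V$ is unit upper triangular for some $\Xi\in\ZZ^{n\times n}$.
\end{definition}

Multipliers that are triangular after a constant change of basis go back to
\cite{KKS90,Vil95}.

Logarithms are to base 2. For a polynomial, vector or matrix $X$, let $\|X\|$
be the sum of the absolute values of all its coefficients. If $q$ is their least
common denominator, the \emph{height} of $X$ is
$\hgt(X)=\log\max(q,\|qX\|)$. Put
\[
  N=nd,\qquad h=\lceil n(\tau+6\log 2N)\rceil .
\]
In this notation our target cost is $\Ot(nN^2h)$. Call $u\in\ZZ[\lambda]$
\emph{small} if $\deg u\le N$ and $\|u\|\le2^h$. The norm of a determinant is at
most the product of the norms of its rows, and likewise of its columns. So the
polynomials
\begin{equation}\label{eq:border}
  \det\begin{pmatrix}A&Y\\X&0\end{pmatrix},\qquad
  X\in\ZZ^{j\times n},\quad Y\in\ZZ^{n\times j},\quad 0\le j\le n,
\end{equation}
are small if the entries of $X$ and $Y$ are bounded in absolute value by $N$ and
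$nN^2$, respectively. In particular, $\Delta$ is small.

The Mahler measure $\Mah(f)=|\lc f|\prod_{f(\alpha)=0}\max(1,|\alpha|)$ is
multiplicative, and is at least 1 for nonzero $f\in\ZZ[\lambda]$. If
$\deg f=m\ge1$, then \cite{BG06,Mah64}
\begin{equation}\label{eq:mahler}
  \Mah(f)\le\|f\|\le2^m\Mah(f),\qquad
  |\Res(f,u)|\le\Mah(f)^{\deg u}\|u\|^m,\qquad
  |\disc f|\le m^m\Mah(f)^{2m-2}.
\end{equation}
Hence a factor in $\ZZ[\lambda]$ of a nonzero small polynomial has norm at most
$2^{h+N}$.

We also use the logarithmic Weil height of a projective point over a number
field \cite[Ch.~1]{BG06}. It is the sum, over all places, of
$\log\max_i|x_i|$ with positive weights, and the archimedean weights add up
to 1. It does not depend on the field or on the scaling of the coordinates.
For coprime integer coordinates it equals $\log\max_i|x_i|$. If $f$ is
primitive, the Weil heights of the points $(1:\alpha)$, over the roots of $f$
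counted with multiplicity, add up to $\log\Mah(f)$.

\subsection{Modular Arithmetic}\label{sec:mod}

The following operations on integers, and on polynomials over a field, take
deterministic quasi-linear time \cite{GG13}: multiplication, division, extended
GCD, reduction modulo many moduli, Chinese remaindering and rational
reconstruction. So does the squarefree decomposition over $\FF_p$ of a
polynomial of degree less than $p$. We use two further deterministic algorithms
for an $n\times n$ matrix polynomial over any field.
\begin{itemize}
\item[(MS)] If its degree is at most $d$, its rank and determinant can be
computed in $O(n^3d^2)$ field operations \cite{MS03}.
\item[(ZLS)] If it is regular and its average column degree is at most $d$, its
inverse can be computed in $\Ot(n^3d)$ field operations \cite{ZLS15}.
\end{itemize}

A prime $p$ is \emph{admissible} if $p>N$ and $p\nmid\lc\Delta$. The second
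condition excludes at most $h$ primes. We use only the first $\Ot(Nh)$ primes
above $N$. They are found by sieving and have $O(\log Nh)$ bits.

By the \emph{modular method} we mean the following. Let $W\ge h$, and suppose
that $O(S)$ rational numbers of $O(W)$ bits are to be computed from $O(S)$ such
numbers. Suppose that this can be done modulo an admissible prime in $\Ot(S)$
operations, except at $O(W)$ primes where the computation detects its own
failure. Then $O(W)$ primes suffice to reconstruct the answer, and the total
cost is $\Ot(SW)$. All implied constants in this paper are effective, so the
number of primes is known in advance.

\subsection{Repeated Factors of the Determinant}

Factors of $\Delta$ in $\ZZ[\lambda]$ are taken primitive, with positive leading
coefficient. Let $\mu_f$ be the multiplicity of an irreducible factor $f$. For
each power of two $k\le n$, \emph{class $k$} consists of the factors with
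$k\le\min(\mu_f,n)<2k$. Define
\[
  \Delta_k=\prod_{f\text{ in class }k}f^{\mu_f},\qquad
  r_k=\prod_{f\text{ in class }k}f,\qquad W_k=\frac{Nh}{k}.
\]
Since $r_k^{\,k}\mid\Delta$ and $k\le n$, we have
\begin{equation}\label{eq:class}
  \deg r_k\le N/k,\qquad \log\Mah(r_k)\le h/k,\qquad
  W_k\ge\max(h,\,N\log2N).
\end{equation}
The next two lemmas show that $O(W_k)$ primes are enough for work in class $k$.

\begin{lemma}\label{lem:rem}
Let $\sigma\mid\Delta_k$, and let $u\in\ZZ[\lambda]$ have degree at most $2N$ and
norm $2^{O(W_k)}$. Then $\hgt(\rem(u,\sigma))=O(W_k)$.
\end{lemma}

\begin{proof}
Let $s=\prod(\lambda-\alpha)$ be the monic associate of $\sigma$, of degree
$\delta\le N$. Put $L=\lc r_k$ and $R=\Mah(r_k)$, so that $L\le R$ and
$|\alpha|\le R$. The numbers $L\alpha$ are algebraic integers, so
$L^\delta s(\lambda/L)$ is monic with integer coefficients. Dividing
$L^{2N}u(\lambda/L)$ by it shows that $L^{2N}\rem(u,s)\in\ZZ[\lambda]$.

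For $i\le2N-\delta$, the coefficient of $\lambda^{-\delta-i}$ in the expansion of
$1/s$ at infinity has absolute value at most $2^{\delta+i}R^i\le(2R)^{2N}$. The
quotient of $u$ by $s$ therefore has norm at most $(2N+1)(2R)^{2N}\|u\|$. Also
$\|s\|\le(2R)^N$. The claim follows from \eqref{eq:class}.
\end{proof}

Write $\partial^{[a]}=\frac1{a!}(d/d\lambda)^a$. This operator preserves
$\ZZ[\lambda]$, and $\|\partial^{[a]}u\|\le m^a\|u\|$ if $\deg u\le m$.

\begin{lemma}\label{lem:bad}
Let $g,b\in\ZZ[\lambda]$ be such that $gb$ is nonzero and small, and let
$\sigma\mid\Delta_k$ be coprime to $b$. Then $\sigma$ and $b$ remain coprime
modulo all but at most $3W_k$ admissible primes.
\end{lemma}

\begin{proof}
For an irreducible factor $f$ of $\sigma$, let $a_f$ be its multiplicity in $g$,
which is also its multiplicity in $gb$. Then $u_f=\partial^{[a_f]}(gb)$ is
coprime to $f$. By Leibniz's rule and Gauss's lemma,
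$u_f\equiv b\,\partial^{[a_f]}g$ modulo $f\ZZ[\lambda]$. So if $f$ and $b$ have a
common root modulo $p$, then $p$ divides the nonzero integer $\Res(f,u_f)$.
Since $\sum_f a_f\deg f\le N$, \eqref{eq:mahler} and \eqref{eq:class} give
\[
  \sum_f\log|\Res(f,u_f)|
  \le\sum_f\big(N\log\Mah(f)+(h+a_f\log N)\deg f\big)\le3W_k. \qedhere
\]
\end{proof}

The last lemma of this section is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:mult}
Let $\mu_\alpha$ be the multiplicity of the complex root $\alpha$ of $\Delta$.
Then, summing over the distinct nonzero roots,
$\sum_{\alpha\ne0}\mu_\alpha^2=O(Nh\log2N)$.
\end{lemma}

\section{An Algorithm for the Smith Form with Multipliers}\label{sec:alg}

This section proves our main result.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that computes the Smith form $D$ of $A$ over
$\QQ[\lambda]$, and unimodular matrices $V$ and $E$ with $AV=ED$, in
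$\Ot(n^4d^2\tau)$ bit operations. The multiplier $V$ is triangular,
$\deg E\le d$, and
\[
  \hgt(v_j)=\Ot(n^2d\tau/j),\qquad \hgt(w_j)=\Ot(n^2d\tau/j),
  \qquad(1\le j\le n).
\]
\end{theorem}

The algorithm keeps the local-to-global outline of \cite{WY11}.
\begin{itemize}
\item Step 0. Compute $\Delta$ and the factors $\Delta_k$. For each class, find
at most $2k$ combinations of the columns of $A^{-1}$ that carry all of its
local structure.
\item Step 1. In each class, compute the local invariant factors and root
functions by elimination on these columns. The classes share their pivot rows.
\item Step 2. Merge the classes by the Chinese remainder theorem, obtaining
$v_j$ for each $s_j\ne1$.
\item Step 3. Complete $V$ by constant columns and compute $E$.
\end{itemize}
Steps 0 and 1 use the same elimination, which we describe first.

\subsection{A Local Elimination}\label{sec:elim}

We remove one cyclic summand at a time from $A^{-1}$, largest first. This idea
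is taken from Storjohann's outer product adjoint formula \cite{Sto15}. We apply
it to a few columns and to part of the determinant, and we arrange it in the
fraction-free manner of Bareiss \cite{Bar68}.

In this subsection $A$ is regular over $K[\lambda]$, for any field $K$. Let
$\sigma_0$ be a divisor of $\Delta$ that is coprime to $\Delta/\sigma_0$. Let
$C\in K^{n\times\ell}$, with $\ell\le n$, satisfy
\begin{equation}\label{eq:rank}
  \operatorname{rank}\,[A(\alpha),\,C]=n\qquad
  \text{at every root $\alpha$ of $\sigma_0$.}
\end{equation}
The local invariant factors are $\sigma_j=\gcd(s_j,\sigma_0)$, scaled so that
$\sigma_1\cdots\sigma_n=\sigma_0$. Put $g_j=\sigma_{j+1}\cdots\sigma_n$. Given
constant rows $\xi_j\in K^{1\times n}$ and columns $\gamma_j\in K^\ell$, define
\begin{equation}\label{eq:schur}
  G_1=A^{-1}C,\qquad
  G_{j+1}=G_j-\frac{(G_j\gamma_j)(\xi_jG_j)}{\xi_jG_j\gamma_j}.
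\end{equation}
Starting from $\phi_0=\Delta$, we clear denominators by setting
\[
  \Phi_j=\phi_{j-1}G_j,\qquad \phi_j=\xi_j\Phi_j\gamma_j,\qquad
  B_j=\Phi_j/g_j,\qquad b_j=\phi_j/g_j,\qquad
  Z_j=\frac{\sigma_{j-1}}{\sigma_j}B_j .
\]
Thus $b_0=\Delta/\sigma_0$ is coprime to $\sigma_0$, and for $j\ge1$,
\begin{equation}\label{eq:GB}
  b_j=\xi_jB_j\gamma_j,\qquad G_j=\frac{B_j}{b_{j-1}\sigma_j}.
\end{equation}

\begin{proposition}\label{prop:elim}
Let $1\le j\le n$. Suppose that $\sigma_{j-1}$ is not constant and that $b_i$ is
coprime to $\sigma_i$ for all $i<j$. Then:
\begin{enumerate}
\item For any $\xi_j$ and $\gamma_j$, the polynomial $\phi_j$ is, up to sign, the
determinant \eqref{eq:border} with $X=[\xi_1;\dots;\xi_j]$ and
$Y=C[\gamma_1,\dots,\gamma_j]$.
\item $B_j$ is a polynomial matrix, and it is nonzero at each root of $\sigma_j$.
\item $AB_j\equiv0\pmod{\sigma_j}$, and $\xi_iB_j=0$ for $1\le i<j$.
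\item $Z_1=\adj(A)C$, and if $j\ge2$,
\begin{equation}\label{eq:rec}
  b_{j-2}Z_j=b_{j-1}B_{j-1}-(B_{j-1}\gamma_{j-1})(\xi_{j-1}B_{j-1}).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
The hypotheses give $b_i\ne0$ for $i<j$, so $G_1,\dots,G_j$ are defined.

(1) The determinant is $\pm\Delta\det(XA^{-1}Y)$. By \eqref{eq:schur}, Gaussian
elimination on $XA^{-1}Y$ has the pivots $\xi_iG_i\gamma_i=\phi_i/\phi_{i-1}$.
Their product is $\phi_j/\Delta$. Taking unit vectors for $\xi_j$ and $\gamma_j$
shows also that $\Phi_j$ is a polynomial matrix.

(2) Let $f$ be an irreducible factor of $\sigma_{j-1}$, and let $\OO$ be the
localization of $K[\lambda]$ at $f$. Then $b_0,\dots,b_{j-1}$ are units of
$\OO$. Put $\MM_i=(G_i\OO^\ell+\OO^n)/\OO^n$. We claim that
\begin{equation}\label{eq:module}
  \MM_i\cong\OO/(\sigma_i)\oplus\dots\oplus\OO/(\sigma_n),\qquad(1\le i\le j).
\end{equation}
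By \eqref{eq:rank}, $A\OO^n+C\OO^\ell=\OO^n$. Hence
$\MM_1=A^{-1}\OO^n/\OO^n\cong\OO^n/A\OO^n$, which is the case $i=1$.

Suppose that \eqref{eq:module} holds for some $i<j$. Then $\sigma_iG_i$ has
entries in $\OO$, and $\sigma_i\xi_iG_i\gamma_i=b_i/b_{i-1}$ is a unit. So the row
$\xi_iG_i/(\xi_iG_i\gamma_i)$ has entries in $\OO$. By \eqref{eq:schur},
$\MM_i$ is the sum of $\MM_{i+1}$ and the cyclic module generated by
$G_i\gamma_i$. Multiplication by $\xi_i$ kills $\MM_{i+1}$, and it maps the cyclic
module isomorphically onto $\sigma_i^{-1}\OO/\OO$. The sum is therefore direct,
and the uniqueness of elementary divisors gives \eqref{eq:module} for $i+1$.

It follows that $\sigma_jG_j=B_j/b_{j-1}$ has entries in $\OO$, and is nonzero
modulo $f$ if $f\mid\sigma_j$. Every irreducible factor of $g_j$ divides
$\sigma_{j-1}$, so $B_j=\Phi_j/g_j$ is a polynomial matrix.

(3) Since $\MM_j\subseteq\MM_1$, the matrix $AG_j$ has entries in $\OO$ for each
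$f$ as above. With \eqref{eq:GB} this gives the congruence. Next,
$\xi_iG_{i+1}=0$, and the columns of $G_j$ are combinations over $K(\lambda)$ of
those of $G_{i+1}$.

(4) We have $Z_1=\Phi_1=\Delta A^{-1}C$. For \eqref{eq:rec}, substitute
\eqref{eq:GB} in \eqref{eq:schur}.
\end{proof}

This justifies the following procedure. Here and below, the GCD of a polynomial
and a matrix means the GCD of the polynomial and all entries of the matrix.

\begin{algori}\label{alg}
For $j=1,\dots,n$, stopping as soon as some $\sigma_j$ is constant:
\begin{itemize}
\item[(a)] Compute $\rem(Z_j,\sigma_{j-1})$ from
Proposition~\ref{prop:elim}(4). For $j\ge2$ this uses the inverse of $b_{j-2}$
modulo $\sigma_{j-1}$.
\item[(b)] Compute $\gcd(\sigma_{j-1},Z_j)=\sigma_{j-1}/\sigma_j$. Divide
$\sigma_{j-1}$ and $\rem(Z_j,\sigma_{j-1})$ by it to obtain $\sigma_j$ and
$\rem(B_j,\sigma_j)$.
\item[(c)] Choose $\xi_j$ and $\gamma_j$ so that $b_j$ is coprime to $\sigma_j$.
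Compute $b_j$ and $B_j\gamma_j$ modulo $\sigma_j$.
\end{itemize}
\end{algori}

The choice in (c) is made by a greedy search, in the spirit of Villard's
conditioning \cite{Vil95}. We need it for several instances at once, over
different fields and with a common row.

\begin{lemma}\label{lem:greedy}
Consider finitely many pairs $(\sigma,B)$, each over its own field in which
$0,\dots,N$ are distinct. Suppose that each $\sigma$ is nonconstant, that their
degrees add up to $\delta\le N$, and that each $B$ has $n$ rows, at most $n$
columns, degree less than $\deg\sigma$ and $\gcd(\sigma,B)=1$. In
$\Ot(n^2N\delta)$ field operations one can find a single row $\xi$, and a column
$\gamma$ for each pair, with entries in $\{0,\dots,N\}$ and with
$\gcd(\sigma,\xi B\gamma)=1$ for every pair.
\end{lemma}

\begin{proof}
For polynomial vectors $y$ and $z$, the equality
$\gcd(\sigma,y+\theta z)=\gcd(\sigma,y,z)$ fails for at most $\deg\sigma$
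constants $\theta$. Indeed, if the left side has a larger multiplicity at the
same root for two values of $\theta$, then $y$ and $z$ both vanish there to that
larger order, which is absurd.

For each pair, start with $y=0$ and add multiples $\theta z$ of the columns of
$B$ in turn, trying $\theta=0,\dots,N$ until the equality holds. This ends with
$y=B\gamma$ and $\gcd(\sigma,y)=1$. It takes at most $n(N+1)$ tests, each costing
$\Ot(n\deg\sigma)$. Now combine the $n$ entries of $y$ in the same way, using the
same $\theta$ for all pairs. At most $\delta\le N$ values are excluded each time,
so a common choice exists. These choices form $\xi$.
\end{proof}

\subsection{Choosing the Columns (Step 0)}

Compute $\Delta$ by applying (MS) modulo $O(h)$ primes. This costs
$\Ot(n^3d^2h)=\Ot(nN^2h)$.

Let $r=\prod_kr_k$. Call an admissible prime \emph{separating} if $r$ stays
squarefree modulo that prime. By \eqref{eq:mahler}, only $O(Nh)$ admissible
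primes fail to be separating. Compute the squarefree decomposition of $\Delta$
modulo $O(Nh)$ admissible primes, enough to include $h+N+2$ separating ones.
These are recognized as the primes for which the squarefree part has the largest
degree. Modulo each of them, the decomposition is the image of the one over
$\QQ$. So we can recover the integer polynomials
$(\lc\Delta/\lc\Delta_k)\Delta_k$, whose norms are at most $2^{h+N}$, and hence
each $\Delta_k$. The cost is $\Ot(N^2h)$.

\begin{proposition}\label{prop:columns}
In $\Ot(nN^2h)$ bit operations one can compute, for every class $k$, a matrix
$C_k$ with $\ell_k=\min(2k,n)$ columns and entries in $\{0,\dots,N\}$ that
satisfies \eqref{eq:rank} for $\sigma_0=\Delta_k$, together with $\adj(A)C_k$.
\end{proposition}

\begin{proof}
Fix one separating prime $p$. Compute $\adj A$ modulo $p$ by (ZLS), and run
Algorithm~\ref{alg} over $\FF_p$ with $\sigma_0=\Delta$ and $C=I$. The degrees of
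the $\sigma_j$, $j\ge0$, add up to at most $2N$, so by Lemma~\ref{lem:greedy} this
costs $\Ot(n^2N^2)$. Let $\widehat C$ be the integer matrix with columns
$\gamma_1,\gamma_2,\dots$, padded with zero columns to size $n\times n$. Let $C_k$
consist of its first $\ell_k$ columns.

Let $\alpha$ be a root of $\Delta_k$ modulo $p$, and suppose that exactly $j$
invariant factors of $A\bmod p$ vanish at $\alpha$. As $p$ is separating, the
multiplicity of $\alpha$ in $\Delta\bmod p$ is $\mu_f$ for some $f$ in class $k$.
Hence $j\le\min(\mu_f,n)\le\ell_k$. Neither $g_j$ nor $b_j$ vanishes at $\alpha$,
so $\phi_j(\alpha)\ne0$. By Proposition~\ref{prop:elim}(1), the matrix
$[A(\alpha),\gamma_1,\dots,\gamma_j]$ has rank $n$. Thus $\Delta_k$ and the maximal
minors of $[A,C_k]$ have no common root modulo $p$. A common factor over $\QQ$
would give one, because $p\nmid\lc\Delta$. This proves \eqref{eq:rank}.

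The entries of $\adj(A)\widehat C$ are, up to sign, of the form
\eqref{eq:border}, so they are small. We find them by applying (ZLS) to
$\left(\begin{smallmatrix}A&\widehat C\\0&I\end{smallmatrix}\right)$ modulo $O(h)$
admissible primes, at a cost of $\Ot(n^3dh)$.
\end{proof}

The Smith form of $A$ modulo $p$ need not be the image of $D$. The proof uses only
the multiplicities of the roots of $\Delta$, which can be checked cheaply.

\subsection{Local Smith Forms over \texorpdfstring{$\QQ$}{Q} (Step 1)}

We now run Algorithm~\ref{alg} over $\QQ$ in each nonempty class, with
$\sigma_0=\Delta_k$ and $C=C_k$. The classes advance together, and all those that
reach (c) in round $j$ use the same row $\xi_j$. All vectors $\xi_j$ and
$\gamma_j$ will have entries in $\{0,\dots,N\}$. We add a superscript $(k)$ only
when it is needed.

\begin{proposition}\label{prop:local}
These computations can be done in $\Ot(nN^2h)$ bit operations in all.
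\end{proposition}

\begin{proof}
By Proposition~\ref{prop:elim}(1), the entries of $\Phi_j$ and $\Phi_j\gamma_j$ are
small, and so is $\phi_j$. The $\sigma_j$ are primitive, so by Gauss's lemma $B_j$,
$B_j\gamma_j$, $b_j$ and $Z_j$ have entries in $\ZZ[\lambda]$. By
\eqref{eq:mahler}, these entries have degree at most $2N$ and norm at most
$2^{2(h+N)}$. Lemma~\ref{lem:rem} shows that every remainder computed in class $k$
has height $O(W_k)$. We recover these remainders exactly after each operation, so
a prime that fails in one round is available again in the next.

\emph{Part (a).} For $j\ge2$, apply the modular method to \eqref{eq:rec}. It fails
at an admissible prime only if $b_{j-2}$ is not invertible modulo $\sigma_{j-1}$.
Since $g_{j-2}b_{j-2}=\phi_{j-2}$ is small, this happens for at most $3W_k$ primes,
by Lemma~\ref{lem:bad}.

\emph{Part (b).} Modulo an admissible prime $p$, up to a constant factor,
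\[
  \gcd(\sigma_{j-1},Z_j)=(\sigma_{j-1}/\sigma_j)\gcd(\sigma_j,B_j).
\]
Call $p$ \emph{good} if the last factor is 1. If $\sigma_j$ is constant, all
admissible primes are good. Otherwise, Proposition~\ref{prop:elim}(2) and
Lemma~\ref{lem:greedy} over $\QQ$ show that there exist $\xi$ and $\gamma$, with
entries in $\{0,\dots,N\}$, for which $b=\xi B_j\gamma$ is coprime to $\sigma_j$.
We do not need to compute them. The polynomial $g_jb$ is small, so by
Lemma~\ref{lem:bad} all but $3W_k$ admissible primes are good.

Among $O(W_k)$ admissible primes, the good ones are therefore recognized as those
giving a GCD of least degree, as in the usual modular GCD algorithm
\cite[Ch.~6]{GG13}. From them we reconstruct the monic associate of
$\sigma_{j-1}/\sigma_j$, which has height $O(h+N)$, and make it primitive. The
divisions in (b) are done by the modular method.

\emph{Part (c).} Take one good prime for each class with nonconstant $\sigma_j$,
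and apply Lemma~\ref{lem:greedy} to all these classes, each modulo its own prime.
The resulting $b_j$ is coprime to $\sigma_j$ modulo an admissible prime, and hence
over $\QQ$. These searches cost $\Ot(n^2N\deg s_j)$ in round $j$, or
$\Ot(n^2N^2)$ in all. The products in (c) are done by the modular method.

It remains to add up the cost of the modular computations. Reducing $Z_1$ and
$b_0$ modulo $\sigma_0$ costs $\Ot(n\ell_kNW_k)=\Ot(nN^2h)$ in each of the
$O(\log2n)$ classes. After that, round $j$ in class $k$ handles
$O(n\ell_k\deg\sigma_{j-1})$ numbers, apart from the coefficients of
$\rem(b_{j-2},\sigma_{j-2})$, which we charge to the previous round. It costs
\[
  \Ot(n\ell_kW_k\deg\sigma_{j-1})=\Ot(nNh\deg\sigma_{j-1}).
\]
The degrees of the $\sigma_{j-1}^{(k)}$, over all $j$ and $k$, add up to at most
$2N$.
\end{proof}

\subsection{Merging the Classes (Step 2)}

The invariant factor $s_j$ is the monic associate of the primitive polynomial
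$\hat s_j=\prod_k\sigma_j^{(k)}$, so $D$ is now known. Let $\nu$ be the number of
$s_j$ different from 1. For $j\le\nu$, let $v_j$ be the unique vector of degree
less than $\deg s_j$ such that
\begin{equation}\label{eq:crt}
  b_j^{(k)}v_j\equiv B_j^{(k)}\gamma_j^{(k)}\pmod{\sigma_j^{(k)}}
\end{equation}
in every class with nonconstant $\sigma_j^{(k)}$.

\begin{proposition}\label{prop:global}
The vectors $v_1,\dots,v_\nu$ have the following properties.
\begin{enumerate}
\item $s_j$ divides $Av_j$, $\ \xi_jv_j=1$, and $\xi_iv_j=0$ for $i<j$.
\item $\hgt(v_j)=O\big(Nh\log^2(2N)/j\big)$.
\item They can all be computed in $\Ot(nN^2h)$ bit operations.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) By \eqref{eq:GB} and Proposition~\ref{prop:elim}(3), we have $Av_j\equiv0$,
$\xi_jv_j\equiv1$ and $\xi_iv_j\equiv0$ modulo each $\sigma_j^{(k)}$, and hence
modulo $s_j$. The last two congruences are equalities, because the rows are
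constant and $\deg v_j<\deg s_j$.

(2) Put $\delta=\deg s_j$. Let $\alpha$ be a root of $s_j$ of multiplicity
$e_\alpha$, and use the quantities of its class. Let $a_\alpha$ be its multiplicity
in $g_j$, so that $a_\alpha+e_\alpha\le\mu_\alpha$. For any polynomial vector $v$,
the vector $\phi_jv-\Phi_j\gamma_j=g_j(b_jv-B_j\gamma_j)$ vanishes at $\alpha$ to
order at least $a_\alpha$. So \eqref{eq:crt} is equivalent to
\[
  \big(\partial^{[t]}(\phi_jv_j-\Phi_j\gamma_j)\big)(\alpha)=0,\qquad
  \big(s_j(\alpha)=0,\quad a_\alpha\le t<a_\alpha+e_\alpha\big).
\]
For each entry of $v_j$, these are $\delta$ linear equations in its $\delta$
coefficients, over the splitting field of $s_j$. The matrix is the same for all
entries, and it is nonsingular because the solution is unique.

Every number in the equation indexed by $(\alpha,t)$, including the right-hand
sides, has the form $(\partial^{[t]}u)(\alpha)$ with $u\in\ZZ[\lambda]$,
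$\deg u\le2N$ and $\|u\|\le2^h$. At a finite place its absolute value is at most
$\max(1,|\alpha|)^{2N}$. At an archimedean place it is at most
\[
  2^h(2N)^{\mu_\alpha}\max(1,|\alpha|)^{2N}.
\]
If $\alpha=0$, the number is a coefficient of $u$, and the factor
$(2N)^{\mu_\alpha}$ can be dropped.

By Cramer's rule, the projective point whose coordinates are 1 and all the
coefficients of $v_j$ is represented by determinants of order $\delta$ in these
numbers. Its Weil height is therefore at most
\[
  \log\delta!+\delta h+\log(2N)\sum_{\alpha\ne0}e_\alpha\mu_\alpha
  +2N\log\Mah(\hat s_j).
\]
As $s_j^{\,j}\mid\Delta$, we have $\delta\le N/j$, $e_\alpha\le\mu_\alpha/j$ and
$\log\Mah(\hat s_j)\le h/j$. Lemma~\ref{lem:mult} now bounds the Weil height by
$O(Nh\log^2(2N)/j)$. The height $\hgt(v_j)$ exceeds it by at most $\log(nN)$.

(3) Apply Lemma~\ref{lem:bad} to the products $g_jb_j$ and
$\Delta_k\cdot(\Delta/\Delta_k)$. Outside a set of $O(\sum_kW_k)=O(Nh)$ admissible
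primes $p$, the moduli in \eqref{eq:crt} stay pairwise coprime and each
$b_j^{(k)}$ stays invertible. The corresponding resultants are then units at $p$.
So $v_j$ is $p$-integral, and it reduces to the solution of \eqref{eq:crt} over
$\FF_p$. That solution is found in $\Ot(n\deg s_j)$ operations. By (2), the modular
method gives $v_j$ and its least common denominator in $\Ot(nNh\deg s_j)$ bit
operations. Finally, $\sum_j\deg s_j\le N$.
\end{proof}

\subsection{Completing the Multipliers (Step 3)}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:global}(1), the rows $\xi_1,\dots,\xi_\nu$ are linearly
independent. Complete them by unit rows to a nonsingular integer matrix
$\Xi=[\xi_n;\dots;\xi_1]$. For $j>\nu$, let $v_j$ be the constant vector with
$\xi_jv_j=1$ and $\xi_iv_j=0$ for $i\ne j$. These vectors have height $O(h)$, which
is $O(Nh/j)$. Fraction-free elimination \cite{Bar68} finds $\Xi$ and these vectors
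in $\Ot(n^4)$ bit operations.

Now $\Xi V$ is unit upper triangular, so $V$ is unimodular. Each $w_j=Av_j/s_j$ is
a polynomial vector of degree at most $d$. Hence $V$ is a triangular multiplier.

It remains to compute $E$. For $j>\nu$ we form $Av_j$ directly, at a total cost of
$\Ot(n^3dh)$. For $j\le\nu$, let $q_j$ be the least common denominator of $v_j$. By
Gauss's lemma,
\[
  \hat w_j=A\,(q_jv_j)/\hat s_j
\]
has integer coefficients. Its entries divide those of $A\,(q_jv_j)$, so by
\eqref{eq:mahler} its height is at most $\hgt(v_j)+O(h+N)=\Ot(Nh/j)$. The same
bound holds for $w_j=(\lc\hat s_j/q_j)\,\hat w_j$.

Let $y$ consist of the terms in $\lambda^{-1},\dots,\lambda^{-d}$ of the expansion
of $q_jv_j/\hat s_j$ at infinity. Then $\hat w_j$ is the polynomial part of $Ay$.
Modulo an admissible prime it can thus be found in $\Ot(n^2d)=\Ot(nN)$ operations,
and $\Ot(Nh/j)$ primes determine it. The total cost is
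$\sum_j\Ot(nN^2h/j)=\Ot(nN^2h)$. Steps 0, 1 and 2 obey the same bound, and
$nN^2h=\Ot(n^4d^2\tau)$.
\end{proof}

The height bounds carry over to the other usual ways of writing a Smith form,
$A=EDF$ and $UAV=D$.

\begin{corollary}\label{cor:inv}
The matrices $V$, $E$, $F=V^{-1}$ and $U=E^{-1}$ all have degree at most $nd$ and
height $\Ot(n^2d\tau)$. The two inverses can be computed deterministically in
$\Ot(n^5d^2\tau)$ bit operations.
\end{corollary}

\begin{proof}
Let $X$ be $V$ or $E$. Its column degrees add up to at most $N$, and its column
heights add up to $\sum_j\Ot(Nh/j)=\Ot(Nh)$. Write $\widehat X=XJ$, where the
diagonal matrix $J$ holds the least common denominators of the columns. Every
minor of $\widehat X$ has degree at most $N$ and height $\Ot(Nh)$. Since
$X^{-1}=J\adj(\widehat X)/\det\widehat X(0)$, the bounds follow. To compute
$X^{-1}$, apply (ZLS) to $\widehat X$ modulo $\Ot(Nh)$ primes that do not divide
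$\det\widehat X(0)$.
\end{proof}

\section{Comparison with Lower Bounds}\label{sec:lower}

We measure the algorithm against one family of test matrices, for which the size of
the output can be bounded from below.

\begin{theorem}\label{thm:lower}
Let $n\ge3$, $d\ge1$, $\tau\ge1$ and $m=\lfloor n/3\rfloor$. There is a regular
matrix $A$ with these parameters such that:
\begin{enumerate}
\item Every multiplier $V$ satisfies
\[
  \sum_{j=1}^n\hgt(v_j)\ge2m^2d\tau,\qquad
  \hgt(V)+\hgt(V^{-1})\ge2m^2d\tau.
\]
\item Every triangular multiplier has at least $m^2d$ coefficients whose
denominators, in lowest terms, are at least $2^{m^2d\tau}$. Writing its
coefficients as fractions therefore takes at least $m^4d^2\tau$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $t=md$, $Q=2^{m\tau}$ and $f=\lambda^t+\lambda^{t+1}+\dots+\lambda^{2t}$. Write
$f=\sum_{i=0}^{2m-1}f_i\lambda^{di}$, where each $f_i$ has degree at most $d$ and
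coefficients 0 or 1. Let $e_i$ denote unit rows. Let $A_1$ be the $2m\times2m$
matrix with rows $\lambda^de_i-e_{i+1}$ for $i<2m$ and last row
$(f_0,\dots,f_{2m-1})$. Let $A_2$ be the $m\times m$ matrix with rows
$2^\tau e_i-e_{i+1}$ for $i<m$ and last row $2^\tau e_m-\lambda e_1$. Set
\[
  A=\diag[I_{n-3m},\,A_1,\,A_2].
\]
We have $\det A_1=\pm f$ and $\det A_2=\pm(\lambda-Q)$, which are coprime. In each
of $A_1$ and $A_2$, deleting the last row and the first column leaves a minor equal
to $\pm1$. Hence $s_1=(\lambda-Q)f$ and $s_2=1$.

Let $V$ be any multiplier, and split $v_1=[v';v'']$, where $v''$ has $m$ entries.
Since $Av_1\equiv0\pmod{s_1}$ and the two determinants are coprime,
\[
  v'(Q)=0,\qquad f\mid v''.
\]

(1) As $f$ is monic, whenever $qv_1$ has integer coefficients, the integer $f(Q)$
divides every entry of $qv_1(Q)$. Clear the denominators of $V$ column by column.
The determinant of the result is a nonzero integer. Evaluating at $Q$ shows that it
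is divisible by $f(Q)\ge2^{2m^2d\tau}$. It is also bounded by the product of the
column norms, which proves the first inequality. The last row of $V^{-1}$ times
$v_1$ is 1. Evaluating at $Q$ shows that $f(Q)$ divides the product of the least
common denominators of $V$ and $V^{-1}$, which proves the second.

(2) Now $\deg v_1\le\deg f$, so $v''=fz$ for a constant vector $z$. We have
$A_2(Q)z=0$, and hence $z=c\,[1;2^\tau;\dots;2^{(m-1)\tau}]$ with $c\in\QQ$. Also
$\xi v_1=1$ for an integer row $\xi$. At $\lambda=Q$ this says that $1/c$ is a
nonzero integer multiple of $f(Q)$. So each entry of $z$ is nonzero and has
absolute value at most $Q/f(Q)\le Q^{-t}$. Its denominator is therefore at least
$Q^t=2^{m^2d\tau}$. Each of these $m$ entries occurs $t+1$ times as a coefficient
of $v''$.
\end{proof}

Up to logarithmic factors, part (1) matches the sum of the column heights in
Theorem~\ref{thm:main} and the height bound in Corollary~\ref{cor:inv}. Part (2)
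matches the running time in Theorem~\ref{thm:main}.

\section{Discussion}

Three features account for the running time. First, the columns $C_k$ come from a
single prime, which only has to preserve the multiplicities in $\Delta$. Second,
the elimination is fraction-free, so the lengths of its numbers and the count of
its unusable primes are governed by the squarefree polynomial $r_k$. They are not
multiplied by the lengths of the Jordan chains. Third, the normalization
\eqref{eq:crt}, which creates the longest numbers, is applied to just one vector
for each invariant factor. Since the classes share their pivot rows, the merged
multiplier is already unimodular, and the final triangularization of \cite{WY11}
is not needed.

The lower bound on the running time applies only to triangular multipliers written
coefficient by coefficient. Multipliers of another shape may take less space, and we
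do not determine the complexity of finding an arbitrary one. Nor is the bound meant
to be sharp for $D$ alone; when $d$ is much larger than $n$, the Las Vegas bound of
\cite{SL97} for that problem is smaller. We have treated only the field $\QQ$, and
the algorithm has not been implemented.

\appendix

\section{The Multiplicities of the Roots of the Determinant}\label{app}

We prove Lemma~\ref{lem:mult}. Estimates of this kind are classical; see Erd\H os
and Tur\'an \cite{ET50} and Bombieri and Vaaler \cite{BV87}. The radial projection
used below is due to Schur.

Let $P$ be $\Delta$ with its factors $\lambda$ removed. For each root $\alpha$ of
$P$ put $\zeta_\alpha=\alpha/|\alpha|$, and let
$P^*(z)=\prod_\alpha(z-\zeta_\alpha)^{\mu_\alpha}$. On the unit circle,
\[
  |z-\alpha|^2=(1-|\alpha|)^2+|\alpha|\,|z-\zeta_\alpha|^2,
\]
so $|P(z)|^2\ge|P(0)\lc P|\,|P^*(z)|^2\ge|P^*(z)|^2$. Hence $|P^*|\le2^h$ on the
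closed unit disc. The function $u=h-\ln|P^*|$ is therefore nonnegative and harmonic
in the open disc, with $u(0)=h$. Harnack's inequality gives
$|\nabla u(z)|\le2u(z)/(1-|z|)$.

Fix an integer $t$ with $1\le t\le N$, and put $\varepsilon=t/(4N)$ and
$\rho=1-\varepsilon$. On the circle $z=\rho e^{i\theta}$,
\begin{equation}\label{eq:poisson}
  \Psi(z):=\sum_\alpha\mu_\alpha\frac{1-\rho^2}{|\zeta_\alpha-z|^2}
  =\deg P+2\rho\,\frac{\partial u}{\partial\rho}
  \le N+\frac{4u(z)}{\varepsilon}.
\end{equation}
Let $I_\alpha$ be the arc $|\theta-\arg\alpha|\le\varepsilon$. On it,
$|\zeta_\alpha-z|^2\le2\varepsilon^2$ and $1-\rho^2\ge\varepsilon$, so the term of
$\alpha$ in $\Psi$ is at least $\mu_\alpha/(2\varepsilon)$. The integral of this
term over $I_\alpha$ is thus at least $\mu_\alpha$.

Let $I$ be the union of the arcs with $\mu_\alpha\ge t$. On $I$ we have
$\Psi\ge t/(2\varepsilon)=2N$, so \eqref{eq:poisson} gives
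$\Psi\le2(\Psi-N)\le8u/\varepsilon$. All terms of $\Psi$ are positive, and the mean
of $u$ on the circle is $h$. Therefore
\[
  \sum_{\mu_\alpha\ge t}\mu_\alpha\le\int_I\Psi\,d\theta
  \le\frac{16\pi h}{\varepsilon}=\frac{64\pi Nh}{t}.
\]
Summing over $t=1,\dots,N$ gives
$\sum_{\alpha\ne0}\mu_\alpha^2\le64\pi Nh(1+\ln N)$. \qed

\end{document}
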